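# Bulk regularity in the CLT for GβE, by comparison with the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear statistics of the Gaussian β-ensemble with test functions supported in the bulk. For $0<\beta\le4$ we prove a variance bound and the central limit theorem for every such function in $H^{1/2+\varepsilon}$. This was claimed for all $\beta>0$ in [Zh26a], and later restricted to $\beta\le2$ in [Zh26b]. The statement for all $\beta$ is false. For $\beta>4$ we show that the theorem holds in $H^s$ when $s>1-2/\beta$, and fails when $1/2<s<1-2/\beta$. The proof unfolds the bulk onto a circle and compares it with the circular ensemble.

## 1. Introduction

### 1.1. Fluctuations of linear statistics

Let $F_N(f)=\sum_{k=1}^Nf(x_k)$, where the particles follow the Gaussian β-ensemble (GβE)
$$d\nu(\mathbf x)=\frac1{Z_{N,\beta}}\prod_{i<j}|x_i-x_j|^\beta\, e^{-N\beta|\mathbf x|^2/4}\,d\mathbf x .$$
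Johansson [Jo98] proved that for smooth $f$ the centered statistic is asymptotically Gaussian, with variance
$$v(f)=\frac1{2\beta\pi^2}\int_{-2}^2\!\int_{-2}^2\frac{(f(x)-f(y))^2}{(x-y)^2}\,\frac{4-xy}{\sqrt{4-x^2}\sqrt{4-y^2}}\,dx\,dy. \tag{1.1}$$
He conjectured that $v(f)<\infty$ is enough. In the bulk this is an $H^{1/2}$ condition, where $\|f\|_{H^s}^2=\int|\hat f(t)|^2(1+|t|^{2s})dt$. For smooth Wigner matrices, Landon and Sosoe [LaSo22] reached $H^{1/2+\varepsilon}$, building on [SoWo13].

Zhang [Zh26a] stated the $H^{1/2+\varepsilon}$ theorem for the GβE with any $\beta>0$, using Dyson Brownian motion. The revision [Zh26b] withdraws that argument and reports that counterexamples exist for $\beta>4$. It proves the theorem for $\beta\le2$, using Lorentzian polynomials and the spectral gap of the down-up walk.

We determine the values of $\beta$ for which the statement of [Zh26a] is true, and find the correct exponent for the others. Put
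$$\sigma=\max\Big(\frac12,\;1-\frac2\beta\Big).$$

**Theorem 1.1.** *Let $\beta>0$, $0<\kappa<2$ and $s>\sigma$. There is $C=C(\beta,s,\kappa)$ such that, for all $N$ and all real $f\in H^s$ supported in $(-2+\kappa,2-\kappa)$,*
$$\operatorname{Var}_\nu F_N(f)\le C\|f\|_{H^s}^2 .$$
*For each such $f$, $F_N(f)-\mathbb EF_N(f)$ converges in law to $\mathcal N(0,v(f))$. In particular, if $0<\beta\le4$, both conclusions hold with $s=\frac12+\varepsilon$ for every $\varepsilon>0$.*

**Theorem 1.2.** *Let $\beta>4$, $0<\kappa<2$ and $\frac12<s<\sigma$. There is a real $f\in H^s$, supported in $(-2+\kappa,2-\kappa)$, such that $F_N(f)-a_N$ is not tight for any constants $a_N$. Both conclusions of Theorem 1.1 fail for this $f$.*

So the main theorem of [Zh26a] cannot be proved as stated: it holds exactly when $\beta\le4$. To our knowledge, the range $2<\beta\le4$ and the threshold $1-2/\beta$ are new. We do not treat the endpoint $s=\sigma$.

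The proof rests on one observation. On an event of overwhelming probability, the unfolded bulk particles have density at most $e^{N^{\varepsilon}}$ with respect to a circular β-ensemble (CβE). In $L^p$ with $p=N^{\varepsilon}$, this costs only a constant factor. Moment bounds on the circle therefore pass to the line, provided they are polynomial in $p$. Low frequencies are handled by the loop equation.

We need no dynamics, Wegner estimate or Lorentzian polynomials. In the range $\beta\le2$ of [Zh26b], the whole proof consists of Proposition 2.1, Lemma 3.1 and Remark 3.3. Sections 2.2 and 3.4 are needed only to go beyond $\beta=2$.

The threshold comes from test functions that oscillate at the particle spacing. For $\beta>2$ the truncated pair correlation of $\mathrm{Sine}_\beta$ decays like $r^{-4/\beta}\cos2\pi r$, as predicted by Haldane and Forrester and proved in [As26]. The envelope is far from integrable when $\beta>4$. We do not use this result.

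### 1.2. Organization and notation

Section 2 contains the comparison and the estimate on the circle. Theorem 1.1 is proved in §3.2, using lemmas from §3.3 and §3.4. Theorem 1.2 is proved in §4. Two elementary estimates are in the appendix.

The notation $\lesssim$, $\asymp$ and the letters $c,C$ involve constants that depend only on fixed parameters. Exponents denoted by $C$ depend only on $\beta$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Functions in $H^s$ with $s>1/2$ are taken continuous. An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$. Set
$$\rho(x)=\frac{\sqrt{(4-x^2)_+}}{2\pi},\qquad \tilde\mu=\sum_k\delta_{x_k}-N\rho\,dx,\qquad h(x)=\tilde\mu((-\infty,x]).$$

Our only input on the GβE is rigidity [BoErYa14b, Theorem 2.4]. Order the particles and let $\gamma_k$ be the $k/N$ quantile of $\rho$. For all $\beta,\xi>0$ there is $c>0$ such that, for large $N$ and all $k$,
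$$\mathbb P\big(|x_k-\gamma_k|>N^{-2/3+\xi}\min(k,N+1-k)^{-1/3}\big)\le e^{-N^c}.$$
Hence, for any fixed small $\xi>0$ and $M=N^\xi$, the event
$$\mathcal R=\{\sup|h|\le M,\ \max_k|x_k|<3\}$$
has overwhelming probability.

On the circle, $\langle g\rangle=\frac1{2\pi}\int_0^{2\pi}g$ and $\|g\|_{L^2}^2=\langle|g|^2\rangle$. We write $\mathbb P_n,\mathbb E_n$ for the CβE with $n$ points, whose density is proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$. Its centered linear statistics are $X_n(g)=\sum_jg(\theta_j)-n\langle g\rangle$. We use two classical facts, valid for all $\beta>0$.

* **Rigidity** [La21, (1.8)]. For the ordered points and any $\xi>0$,
$$\mathbb P_n\big(\max_j|\theta_j-2\pi j/n|\le n^{\xi/2-1}\big)\to1. \tag{1.2}$$
* **The Szegő limit** [Jo88], [La21, Theorem 1.2]. For a fixed real trigonometric polynomial $g$,
$$\lim_{n\to\infty}\mathbb E_ne^{X_n(g)}=\exp\Big(\frac1\beta\sum_{k\in\mathbb Z}|k||\hat g_k|^2\Big). \tag{1.3}$$

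### 1.3. AI use statement, acknowledgements

This paper was written by an AI model. It borrows the following ideas.

* Conditioning on the particles outside an interval comes from [BoErYa14a]. Comparing ensembles by a change of variables comes from [Sh14, BeFiGu15].
* The phase martingale is that of [KiSt09], and its Gaussian limit is studied in [ChNa19]. The dyadic argument in Lemma 2.3 is that of Rademacher and Menshov.
* The inequality in Remark 3.3 and its proof are Gorbunov's [Go25].
* Lemma 3.1 is Johansson's loop equation in the form of Stein's method, as in [LaLeWe19].
* The local translation in §3.4 is a Mermin–Wagner argument. The global translation in §4 also appears in the Wegner estimate of [Zh26a].

The failure for $\beta>4$ was reported earlier in [Zh26b], which attributes its discovery to ChatGPT 6.

## 2. Comparison with the circular ensemble

### 2.1. Unfolding the bulk

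By averaging over $b\in[2-\kappa/2,2-\kappa/4]$, we find a deterministic $b=b_N$ such that, with probability $1-O(Ne^{-M})$, no particle lies within $e^{-M}$ of $\pm b$. Let $\mathcal G$ be the intersection of this event with $\mathcal R$. It has overwhelming probability. Define
$$I=[-b,b],\qquad \bar n=N\int_I\rho,\qquad \Theta(x)=\frac{2\pi N}{\bar n}\int_{-b}^x\rho .$$
The map $\Theta:I\to[0,2\pi]$ and its inverse are smooth, uniformly in $N$. Let $\boldsymbol\theta=\{\Theta(x_k):x_k\in I\}$.

**Proposition 2.1.** *For large $N$ and every nonnegative measurable function $\Phi$ of a finite point configuration,*
$$\mathbb E[\mathbf 1_{\mathcal G}\Phi(\boldsymbol\theta)]\le e^{CM^3}\max_{|n-\bar n|\le2M}\mathbb E_n\Phi .$$

*Proof.* Condition on the particles $(y_l)$ outside $I$, and assume that they are compatible with $\mathcal G$. This fixes the number $n$ of particles in $I$, and $|n-\bar n|\le2M$. Put
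$$\mathcal K(x,y)=\log\frac{|x-y|}{|e^{i\Theta(x)}-e^{i\Theta(y)}|},\qquad \mathcal K(x,x)=-\log\Theta'(x).$$
Up to an additive constant, the logarithm of the conditional density of $\boldsymbol\theta$ with respect to $\mathbb P_n$ is
$$\beta\sum_{i<j}\mathcal K(x_i,x_j)+\sum_i\Big(\beta\sum_l\log|x_i-y_l|-\frac{N\beta}4x_i^2-\log\Theta'(x_i)\Big),$$
where the $x_i$ are the particles in $I$. For $x\in I$ we have
$$\frac{x^2}4-\frac12=\int\log|x-y|\,\rho(y)dy,\qquad \int_I\log|x-y|\,\rho(y)dy=\int_I\mathcal K(x,y)\rho(y)dy .$$
The second identity holds because $\Theta$ carries $\rho|_I$ to a uniform measure, whose logarithmic potential vanishes on the circle. Completing the square, we find that the density equals $e^W/\mathbb E_ne^W$, where
$$W=\frac\beta2\iint_{I\times I}\mathcal K\,d\tilde\mu\,d\tilde\mu+\beta\iint_{I\times I^c}\log|x-y|\,d\tilde\mu\,d\tilde\mu+\Big(\frac\beta2-1\Big)\int_I\log\Theta'\,d\tilde\mu .$$

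Let $\mathcal A$ be the set of configurations in $I$ for which $\sup|h|\le4M$ and no particle is within $e^{-M}$ of $\pm b$. It contains those for which $\mathcal G$ holds. For $x\in I$,
$$h(x)=h(-b)+\Big(\#\{\theta_j\le\Theta(x)\}-\frac{n\Theta(x)}{2\pi}\Big)+(n-\bar n)\frac{\Theta(x)}{2\pi}.$$
So (1.2) and rotation invariance give $\mathbb P_n(\mathcal A)\ge\frac12$. It now suffices to show that $|W|\lesssim M^3$ on $\mathcal A$.

With $t=\Theta(x)-\Theta(y)$, the kernel $\mathcal K+\log(2\pi-t)+\log(2\pi+t)$ is smooth on $I\times I$. After integration by parts against $h$, this kernel and $\log\Theta'$ contribute $O(M^2)$ to $W$. Every remaining term integrates $\log(d_1+d_2)$ against $d\tilde\mu\,d\tilde\mu$. Here $d_1,d_2$ are distances to endpoints of $I$, measured in the coordinate $x$ or $\Theta$. On $\mathcal A$ these terms are $O(M^3)$ by Lemma A.1. ∎

### 2.2. Concentration on the circle

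Let $n\ge3$, $p\ge2$ and $\Lambda=p\log n$.

**Proposition 2.2.** *If $L\ge1$ and $g$ is a trigonometric polynomial of degree at most $Ln$, then*
$$\|X_n(g)\|_p\lesssim(L\Lambda)^C\|g\|_{H^\sigma}.$$

We use the Killip–Nenciu model [KiNe04], in the form given in [KiSt09, Theorem 1.9 and §2]. Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant in the unit disc, with
$$\mathbb P(|\alpha_k|^2>x)=(1-x)^{t_k},\qquad t_k=\beta(k+1)/2.$$
Let $\eta$ be independent of them and uniform on the unit circle. Define the Blaschke products
$$B_0(z)=z,\qquad B_{k+1}=z\,\frac{B_k-\bar\alpha_k}{1-\alpha_kB_k}.$$
Then the $n$ solutions of $\eta B_{n-1}(e^{i\theta})=1$ have law $\mathbb P_n$.

On the circle $B_k=e^{i(k+1)\theta+i\phi_k(\theta)}$, and $(k+1)\theta+\phi_k$ has positive derivative. Here
$$\phi_0=0,\qquad \Delta_k:=\phi_{k+1}-\phi_k=-2\operatorname{Im}\log(1-\alpha_kB_k).$$
By rotation invariance, $\phi_k(\theta)$ is a martingale for $\mathcal F_k$, the σ-field generated by $\alpha_0,\dots,\alpha_{k-1}$. We have $|\Delta_k|\le\pi|\alpha_k|$ and $\|\alpha_k\|_p^2\lesssim p/(k+1)$. Burkholder's inequality for martingale differences, $\|\sum d_k\|_p\le p\|(\sum|d_k|^2)^{1/2}\|_p$, gives
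$$\|\phi_l(\theta)-\phi_k(\theta)\|_p^2\lesssim p^3\sum_{k\le j<l}\frac1{j+1}. \tag{2.1}$$
The same bound holds conditionally on $\mathcal F_k$.

For an integer $m\ge1$ we have $e^{im\Delta_k}=(1-\overline{\alpha_kB_k})^m(1-\alpha_kB_k)^{-m}$. Average over the argument of $\alpha_k$ and use $\mathbb E|\alpha_k|^{2j}=j!/(t_k+1)_j$, where $(\cdot)_j$ is the rising factorial. The Chu–Vandermonde identity gives
$$c_{m,k}:=\mathbb E[e^{im\Delta_k}\mid\mathcal F_k]=\sum_{j=0}^m\frac{(-m)_j(m)_j}{j!\,(t_k+1)_j}=\prod_{j=1}^m\frac{t_k+1-j}{t_k+j}. \tag{2.2}$$
Each factor has modulus at most one. Thus $\Pi_{m,k}:=\prod_{j=k}^{n-2}c_{m,j}$ satisfies
$$|\Pi_{m,k}|\le\Pi_{1,k}\asymp\Big(\frac{k+1}n\Big)^{2/\beta},\qquad \max_{0\le k<n}\frac{|\Pi_{m,k}|}{\sqrt{k+1}}\lesssim n^{\sigma-1}. \tag{2.3}$$
This is where the exponent $\sigma$ enters.

**Lemma 2.3.** *Let $m\ge1$ and $0\le K<n$. Let $w$ be an $\mathcal F_K$-measurable function on the circle with $\|w\|_{L^2}\le1$. Then*
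$$\big\|\langle we^{im\phi_{n-1}}\rangle-\Pi_{m,K}\langle we^{im\phi_K}\rangle\big\|_p\lesssim m^3\Lambda^C\max_{K\le k<n}\frac{|\Pi_{m,k}|}{\sqrt{k+1}} .$$

*Proof.* Denote the maximum by $\Pi_*$. By (2.2), $Z_k=\Pi_{m,k}\langle we^{im\phi_k}\rangle$ is a martingale for $K\le k<n$, and we must bound $Z_{n-1}-Z_K$. Uniformly for $|\alpha_k|<1$,
$$e^{im\Delta_k}=1+m(\alpha_kB_k-\overline{\alpha_kB_k})+O(m^2|\alpha_k|^2).$$
In particular $c_{m,k}=1+O(m^2/(k+1))$. The variable $\Xi=1+\max_{k<n}(k+1)|\alpha_k|^2$ satisfies $\|\Xi\|_{2p}\lesssim\Lambda$. We obtain
$$|Z_{k+1}-Z_k|\lesssim m^2\,\Pi_*\,\Xi\,\Big(|U_k^+|+|U_k^-|+\frac1{\sqrt{k+1}}\Big),\qquad U_k^\pm=\big\langle we^{i(m\pm1)\phi_k}e^{\pm i(k+1)\theta}\big\rangle .$$
By the inequalities of Burkholder and Hölder, it remains to prove
$$\Big\|\sum_{K\le k<n}|U_k^\pm|^2\Big\|_{p}\lesssim m^2\Lambda^C. \tag{2.4}$$

If $\phi_k$ did not depend on $k$, this would be Bessel's inequality. To reduce to that case, consider the intervals $[l,l')\subset[K,n-1)$ of the form $K+[a2^j,(a+1)2^j)$, with integers $a,j\ge0$. Each $e^{i(m\pm1)\phi_k}$ equals $e^{i(m\pm1)\phi_K}$ plus the increments of this sequence over $O(\log n)$ such intervals. Apply Cauchy–Schwarz, and then Bessel's inequality in $k$ for each fixed interval:
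$$\sum_k|U_k^\pm|^2\lesssim\log n\,\Big(1+m^2\sum_{[l,l')}\big\langle|w|^2\,|\phi_{l'}-\phi_l|^2\big\rangle\Big).$$
Each index lies in $O(\log n)$ intervals. Minkowski's inequality and (2.1), both conditional on $\mathcal F_K$, now give (2.4). ∎

*Proof of Proposition 2.2.* Let $\psi=n\theta+\phi_{n-1}$. Poisson summation in the variable $\psi$ gives $\sum_jg(\theta_j)=\sum_{m\in\mathbb Z}\eta^m\langle g\psi'e^{im\psi}\rangle$. After integration by parts,
$$X_n(g)=S+i\sum_{m\ne0}\frac{\eta^m}mY_m,\qquad S=-\langle g'\phi_{n-1}\rangle,\quad Y_m=\langle g'B_{n-1}^m\rangle . \tag{2.5}$$

*The term $S$.* Since $\eta$ is uniform and $\phi_k$ is a martingale, $S=\mathbb E[X_{n'}(g)\mid\mathcal F_{n-1}]$ for every $n'\ge n$. Fix $n$ and a real $g$, and let $n'\to\infty$. Jensen's inequality and (1.3) give $\mathbb Ee^{tS}\le\exp(Ct^2\|g\|_{H^{1/2}}^2)$ for all real $t$. Hence, for real or complex $g$,
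$$\|S\|_p\lesssim\sqrt p\,\|g\|_{H^{1/2}}. \tag{2.6}$$

*Small $m$.* By conjugation it suffices to treat $m\ge1$. Lemma 2.3 with $K=0$ and $w=g'e^{imn\theta}/\|g'\|_{L^2}$ gives
$$\|Y_m\|_p\lesssim m^3\Lambda^C\|g'\|_{L^2}\max_{0\le k<n}\frac{|\Pi_{m,k}|}{\sqrt{k+1}}. \tag{2.7}$$

*Large $m$.* Only the Taylor coefficients of $B_{n-1}^m$ of order at most $Ln$ contribute to $Y_m$. By Parseval's identity,
$$|Y_m|\le e\|g'\|_{L^2}V_m^{1/2},\qquad V_m=\big\langle|B_{n-1}(e^{i\theta-1/(Ln)})|^{2m}\big\rangle\le1.$$
Lemma A.2 gives $\|V_m^{1/2}\|_p\le(\mathbb EV_m)^{1/p}\lesssim\exp(-c(m/L)^{1/3}/p)$. So, for $m_0=\lceil CL\Lambda^3\rceil$ with $C$ large,
$$\sum_{m>m_0}\frac{\|Y_m\|_p}m\lesssim\frac{\|g'\|_{L^2}}n. \tag{2.8}$$

Use (2.7) and (2.3) for $m\le m_0$. The proposition follows because $n^{\sigma-1}\|g'\|_{L^2}\lesssim L\|g\|_{H^\sigma}$. ∎

## 3. CLT for linear statistics

### 3.1. Frequency decomposition

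We may assume $\sigma<s\le1$ and $\|f\|_{H^s}=1$. Since $\|f\|_\infty\lesssim1$, we may also assume that $N$ is large. Let $\tau\in(0,\frac1{10})$ be small in terms of $\beta$ and $s-\sigma$. Put $r=\lceil20/\tau\rceil$ and $M=N^{\tau/6}$.

Choose a real $\omega\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,r$. Write $\omega_\lambda(x)=\lambda\omega(\lambda x)$. Then $\omega_2-\omega=\zeta^{(r)}$ for some $\zeta\in C_c^\infty$ with integral zero. We have the uniformly convergent decomposition
$$f=f_{\rm lo}+f_{\rm mid}+\sum_{\lambda=2^jN^{1+\tau},\ j\ge0}f_\lambda,$$
where
$$f_{\rm lo}=f*\omega_{N^{1/10}},\qquad f_{\rm mid}=f*\omega_{N^{1+\tau}}-f_{\rm lo},\qquad f_\lambda=\lambda^{-r}(f*\zeta_\lambda)^{(r)} .$$
All pieces are supported in $J=[-2+3\kappa/4,\,2-3\kappa/4]$, and $\|f_{\rm lo}\|_{C^4}\lesssim N^{2/5}$. Since $|1-\hat\omega(t)|+|\hat\zeta(t)|\lesssim\min(1,|t|)$ and both transforms decay rapidly, Plancherel's theorem gives
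$$\|f_{\rm mid}\|_{H^\sigma}+\|f-f_{\rm lo}\|_{H^\sigma}\lesssim N^{-(s-\sigma)/10},\qquad\|f_{\rm mid}\|_{H^r}\lesssim N^{(1+\tau)r}, \tag{3.1}$$
$$\|(f*\zeta_\lambda)^{(j)}\|_{L^2}\lesssim\lambda^{j-s}\qquad(0\le j\le r+1). \tag{3.2}$$

On functions supported in $J$, formula (1.1) shows that $\sqrt v$ is a seminorm bounded by $C\|\cdot\|_{H^{1/2}}$. Hence $v(f_{\rm lo})\lesssim1$, and $v(f_{\rm lo})\to v(f)$ for fixed $f$.

### 3.2. Bound on the variance of linear statistics

The next two lemmas cover the two ends of the frequency range. Both come from one integration by parts.

**Lemma 3.1.** *Let $Y=F_N(f_{\rm lo})-\mathbb EF_N(f_{\rm lo})$. For smooth $\varphi$ with bounded derivative,*
$$\big|\mathbb E[Y\varphi(Y)]-v(f_{\rm lo})\,\mathbb E\varphi'(Y)\big|\lesssim N^{-1/10}\big(\|\varphi(Y)\|_2+\|\varphi'\|_\infty\big).$$

**Lemma 3.2.** *For $\lambda\ge N^{1+\tau}$ we have $\|F_N(f_\lambda)\|_2\lesssim M\lambda^{1/2-s}$.*

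*Proof of Theorem 1.1.* Lemma 3.1 with $\varphi(y)=y$ gives $\|Y\|_2\lesssim1$. With $\varphi(y)=e^{ity}$ it gives
$$\frac d{dt}\mathbb Ee^{itY}=-t\,v(f)\,\mathbb Ee^{itY}+o(1),$$
locally uniformly in $t$. So $Y$ converges in law to $\mathcal N(0,v(f))$. Both conclusions now follow once we show that, uniformly in $f$,
$$\operatorname{Var}F_N(f-f_{\rm lo})\lesssim N^{-c}. \tag{3.3}$$

By Lemma 3.2, $\sum_\lambda\|F_N(f_\lambda)\|_2\lesssim MN^{1/2-s}\le N^{-c}$. It remains to treat $f_{\rm mid}$.

The function $g=f_{\rm mid}\circ\Theta^{-1}$ vanishes near $0$ and $2\pi$. It is therefore smooth on the circle, and obeys the same bounds (3.1) as $f_{\rm mid}$. Let $\tilde g$ be its Fourier partial sum of order $N^{1+2\tau}$. Then
$$\|g-\tilde g\|_\infty\lesssim N^{-(1+2\tau)(r-1)}\|g\|_{H^r}\lesssim N^{-2}.$$
On $\mathcal G$, with $n$ the number of particles in $I$,
$$F_N(f_{\rm mid})-\bar n\langle g\rangle=X_n(\tilde g)+O\big(M|\langle g\rangle|+N^{-1}\big).$$

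Apply Proposition 2.1 to $\Phi=|X_n(\tilde g)|^p$ with $p=M^3$. The $p$-th root of $e^{CM^3}$ is a constant. Proposition 2.2 with $L\asymp N^{2\tau}$ therefore gives
$$\|\mathbf 1_{\mathcal G}X_n(\tilde g)\|_2\le\|\mathbf 1_{\mathcal G}X_n(\tilde g)\|_p\lesssim\big(N^{2\tau}M^3\log N\big)^C N^{-(s-\sigma)/10}\lesssim N^{-c},$$
provided $\tau$ is small enough. The complement of $\mathcal G$ is negligible because $|F_N(f_{\rm mid})|\lesssim N$. This proves (3.3). ∎

**Remark 3.3 (A shortcut for $\beta\le2$).** In this range §2.2 and Lemma 3.2 can be skipped. Put $a=2/\beta\ge1$, and give the symmetric functions the scalar product $(p_\lambda,p_\mu)=\delta_{\lambda\mu}z_\lambda a^{\ell(\lambda)}$ on power sums. The Jack polynomials are orthogonal both for this product and in $L^2(\mathbb P_n)$. By [Ma95, §VI.10], the second squared norm divided by the first is
$$\prod_{(i,j)\in\lambda}\frac{n+(j-1)a-i+1}{n+ja-i}\le1$$
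if $\lambda$ has at most $n$ rows, and zero otherwise. Evaluation at $(e^{i\theta_j})_{j\le n}$ is therefore a contraction. Applying it to $\exp(\sum_{k\ge1}\hat g_kp_k)$ gives Gorbunov's inequality [Go25]:
$$\mathbb E_ne^{X_n(g)}\le\exp\Big(a\sum_{k\ge1}k|\hat g_k|^2\Big).$$
It holds for real trigonometric polynomials, and by uniform approximation for real $g\in H^s$. Thus $\|X_n(g)\|_p\lesssim\sqrt p\|g\|_{H^{1/2}}$, with no restriction on the degree. Apply Proposition 2.1 as above, with $p=M^3$ and $g=(f-f_{\rm lo})\circ\Theta^{-1}$. It gives $\operatorname{Var}F_N(f-f_{\rm lo})\lesssim M^3N^{-(s-1/2)/5}$, which is (3.3).

### 3.3. Low frequencies

Let $u$ be smooth and bounded, with bounded derivatives. Put $D=\sum_ku(x_k)\partial_k$ and $Q(x,y)=\frac{u(x)-u(y)}{x-y}$. For smooth $G$ such that $G$ and $\nabla G$ grow at most polynomially, integration by parts gives
$$\mathbb E[DG]=\mathbb E[AG],\qquad A=\frac{N\beta}2\sum_kx_ku(x_k)-\frac\beta2\sum_{j,k}Q(x_j,x_k)+\Big(\frac\beta2-1\Big)\sum_ku'(x_k). \tag{3.4}$$

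*Proof of Lemma 3.1.* Write $g=f_{\rm lo}$ and take
$$u(x)=\frac1\pi\int_{-2}^2\frac{g(x)-g(y)}{x-y}\frac{dy}{\sqrt{4-y^2}},\qquad\text{so that}\quad\|u\|_{C^3}\lesssim N^{2/5}.$$
We have the standard identities
$$xu(x)-2\int Q(x,y)\rho(y)dy=g(x)-\text{const}\quad(x\in\mathbb R),\qquad \frac2\beta\int ug'\rho=v(g). \tag{3.5}$$
To check them, let $g=\sum a_kT_k(x/2)$ be a polynomial in the Chebyshev basis. Then $u=\frac12\sum a_kU_{k-1}(x/2)$. The first identity reduces to $U_k-U_{k-2}=2T_k$, and both sides of the second equal $\frac1{2\beta}\sum ka_k^2$. The general case follows by $C^2$ approximation on compact intervals.

Substitute $\sum\delta_{x_k}=N\rho+\tilde\mu$ in (3.4) and use (3.5):
$$\frac2{N\beta}A=F_N(g)+\text{const}+\mathcal E,\qquad \mathcal E=-\frac1N\iint Q\,d\tilde\mu\,d\tilde\mu+\frac{1-2/\beta}N\int u'\,d\tilde\mu .$$
Since $\mathbb EA=0$, this says that $Y=\frac2{N\beta}A-(\mathcal E-\mathbb E\mathcal E)$. Also
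$$\frac2{N\beta}DY=v(g)+\frac2{N\beta}\int ug'\,d\tilde\mu .$$
Integrate by parts against $h$ on $\mathcal R$, and use trivial bounds off $\mathcal R$. This gives
$$\|\mathcal E\|_2\lesssim M^2N^{-3/5},\qquad\Big\|\frac2{N\beta}DY-v(g)\Big\|_2\lesssim MN^{-1/5}.$$
The lemma follows from (3.4) with $G=\varphi(Y)$. ∎

### 3.4. Very high frequencies

*Proof of Lemma 3.2.* We cut $f_\lambda$ into microscopic pieces and show that distant pieces are almost orthogonal. Take a smooth $\chi$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}\chi(\cdot-a)=1$. Put
$$g_a(x)=\lambda^{-r}\chi(Nx-a)(f*\zeta_\lambda)(x),\qquad q_a=g_a^{(r)} .$$
Then $f_\lambda=\sum_aq_a$ has $O(N)$ nonzero terms, and $\|g_a\|_\infty\lesssim\lambda^{-r}$. By (3.2), the Leibniz rule and $N\le\lambda$,
$$\sum_a\|q_a\|_\infty^2\le2\sum_a\|q_a\|_{L^2}\|q_a'\|_{L^2}\lesssim\lambda^{1-2s}.$$
On $\mathcal R$, every interval of length $1/N$ contains $O(M)$ particles. So the pairs with $|a-a'|\le3$ contribute $O(M^2\lambda^{1-2s})$ to
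$$\mathbb EF_N(f_\lambda)^2=\sum_{a,a'}\mathbb E[F_N(q_a)F_N(q_{a'})].$$

For $|a-a'|\ge4$, take $u(x)=u_0(Nx-a)$, where $u_0$ is smooth, equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Then $D^rF_N(g_a)=F_N(q_a)$ and $DF_N(q_{a'})=0$. Applying (3.4) $r$ times gives
$$\mathbb E[F_N(q_a)F_N(q_{a'})]=\mathbb E\big[F_N(g_a)F_N(q_{a'})\,(A-D)^r1\big]. \tag{3.6}$$

By scaling, $(u(x)\partial_x+u(y)\partial_y)^jQ$ is $O(N^{j+1}/(1+N|x-y|))$. It vanishes unless $x$ or $y$ lies in $\operatorname{supp}u$. On $\mathcal R$ its sum over pairs of particles is therefore $O(N^{j+1}M^2\log N)$. The one-body terms of $D^jA$ are $O(N^{j+1}M)$ there. Hence $|D^jA|\lesssim N^{j+1}M^3$ on $\mathcal R$, while $|D^jA|\lesssim N^{j+3}$ always.

Now $(A-D)^r1$ is a linear combination of products $\prod_iD^{j_i}A$ with $\sum_i(j_i+1)=r$. It follows that $\mathbb E|(A-D)^r1|\lesssim(NM^3)^r$. By (3.6), the distant pairs contribute in total at most a constant times
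$$N^4\Big(\frac{N^{1+\tau/2}}\lambda\Big)^r\le\lambda^{4-\tau r/4}\le\lambda^{-1}\le\lambda^{1-2s}.\qquad∎$$

## 4. Failure below the threshold

Let $\beta>4$ and $\frac12<s<\sigma$. Put
$$\sigma'=\max\Big(\frac12,1-\frac4\beta\Big)<\sigma,\qquad\delta=\frac15\min(\sigma-s,\sigma-\sigma')<\frac1{10}.$$
Fix a nonzero smooth function $0\le\chi\le1$ on the circle. We take its support so close to $\pi=\Theta(0)$ that $\chi\circ\Theta$, extended by zero, is supported in a fixed compact subset of $(-2+\kappa,2-\kappa)$. Let $e_j(\theta)=\chi(\theta)e^{-ij\theta}$.

### 4.1. Oscillations at the particle spacing

**Lemma 4.1.** *There is $c_0>0$ such that, for large $n$, with $\mathbb P_n$-probability at least $1-2e^{-n^{c_0}}$,*
$$\sum_{|j-n|\le n^{3\delta}}\Big|\sum_le_j(\theta_l)\Big|^2\ge n^{2\sigma}.$$

*Proof.* Take $p=n^{c_0}$, with $c_0$ so small that all factors $\Lambda^C$ below are at most $n^{\delta/4}$. We use twice the bound $\mathbb P(|Z|>e\|Z\|_p)\le e^{-p}$. Put $a_k=\langle\chi e^{-ik\theta}e^{i\phi_{n-1}}\rangle$.

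*Step 1: the first harmonic dominates.* In this step replace $\chi$ by its Fourier partial sum of order $n/2$, at a cost smaller than any power of $n$. Then $e_j$ has degree at most $2n$ and only negative frequencies. So $\langle e_j\rangle=0$, and $Y_m=0$ for $m<0$ in (2.5). Also
$$i\eta Y_1=\eta ja_{j-n}+O(1)=\eta na_{j-n}+O(n^{3\delta}).$$
Since $t_k\ge1$, formula (2.2) gives $|\Pi_{m,k}|\le\Pi_{1,k}^2$ for $m\ge2$. For these $m$, the maximum in (2.7) is $O(n^{\sigma'-1})$. By (2.6)–(2.8),
$$\Big\|\sum_le_j(\theta_l)-\eta na_{j-n}\Big\|_p\lesssim n^{\sigma'+\delta/4}.$$
With probability at least $1-e^{-p}$, the $\ell^2$ norm in $j$ of these errors is therefore $O(n^{\sigma'+2\delta})=o(n^\sigma)$.

*Step 2: the phase remembers an early time.* Let $K=\lfloor n^\delta\rfloor$. The function $(K+1)\theta+\phi_K$ is increasing and gains $2\pi(K+1)$ over a period. Hence $e^{i\phi_K}$ has total variation $O(K)$, and its $k$-th Fourier coefficient is $O(K/|k|)$. Its Fourier partial sum $w$ of order $n^{3\delta}$ thus satisfies
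$$\|w\|_{L^2}\le1,\qquad\|w-e^{i\phi_K}\|_{L^2}\lesssim n^{-\delta/2}.$$

Apply Lemma 2.3 to $\chi\bar w$ with $m=1$. Since $2/\beta<1/2$, the maximum in that lemma is $O(\Pi_{1,K}K^{-1/2})$. So, with probability at least $1-e^{-p}$,
$$\langle\chi\bar we^{i\phi_{n-1}}\rangle=\Pi_{1,K}\big(\langle\chi\rangle+O(n^{-\delta/4})\big).$$
The left side equals $\sum_{|k|\le n^{3\delta}}\overline{\hat w_k}\,a_k$. By Cauchy–Schwarz and (2.3),
$$n\Big(\sum_{|k|\le n^{3\delta}}|a_k|^2\Big)^{1/2}\gtrsim n\,\Pi_{1,K}\asymp K^{2/\beta}n^\sigma .$$
Since $K\to\infty$, this and Step 1 prove the lemma. ∎

### 4.2. Construction of the test function

*Proof of Theorem 1.2.* Take $M=N^\xi$ with $\xi<\min(c_0/3,\delta)$. Below, $j$ ranges over the integers with $|j-\bar n|\le2N^{3\delta}$. By Proposition 2.1 and Lemma 4.1, with overwhelming probability,
$$\sum_j|F_N(e_j\circ\Theta)|^2\gtrsim N^{2\sigma}. \tag{4.1}$$

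To remove the unknown centering, consider
$$\mathcal T_Nf=F_N\big(f(\cdot+1/N)\big)-F_N(f),\qquad f_{N,j}(x)=\frac{e_j(\Theta(x))}{e^{-2\pi i\rho(x)}-1}.$$
On the support of the numerator $c\le2\pi\rho\le2$, so $\|f_{N,j}\|_{H^s}\lesssim N^s$. Near that support, Taylor expansion gives
$$j\Theta(x+1/N)-j\Theta(x)=2\pi\rho(x)+O(N^{3\delta-1}).$$
Hence $\mathcal T_Nf_{N,j}=F_N(e_j\circ\Theta)+O(N^{3\delta})$. Since $9\delta<1<2\sigma$, the bound (4.1) also holds for $\sum_j|\mathcal T_Nf_{N,j}|^2$.

Let $G_{N,j}$ be independent standard complex Gaussians, independent of the particles. With $N$ running over large powers of two, set
$$f=\sum_NN^{-s-4\delta}\sum_jG_{N,j}f_{N,j}.$$
The $N$-th block has expected $H^s$ norm $O(N^{-\delta})$. So the series converges almost surely in $H^s$, and hence uniformly.

Given the particles, $\mathcal T_Nf$ is a centered complex Gaussian. With overwhelming probability its variance is at least $cN^{2(\sigma-s-4\delta)}\ge cN^{2\delta}$. Thus, over both sources of randomness,
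$$\mathbb P(|\mathcal T_Nf|\le N^{\delta/2})\lesssim N^{-\delta}.$$
These bounds are summable. By Fubini's theorem we can fix the $G_{N,j}$ so that $f\in H^s$ and $|\mathcal T_Nf|\to\infty$ in $\nu$-probability along powers of two. Replacing $f$ by its real or imaginary part, we obtain a real $f\in H^s$ for which $\mathcal T_Nf$ is not tight.

Finally, the law of the shifted configuration $(x_k+1/N)_k$ has density $\exp(\frac\beta2\sum x_k-\frac\beta4)$ with respect to $\nu$. Since $\sum x_k\sim\mathcal N(0,2/\beta)$, this density has second moment $e^{\beta/2}$. Suppose that $F_N(f)-a_N$ were tight. By Cauchy–Schwarz, $F_N(f(\cdot+1/N))-a_N$ would be tight as well. Their difference $\mathcal T_Nf$ would then be tight, a contradiction. ∎

## Appendix A. Elementary estimates

**Lemma A.1.** *Let $M\ge1$. For $i=1,2$, let $\mu_i$ be a finite signed measure on $[0,\ell_i]$, where $1\le\ell_i\le7$, with bounded density near $0$. Suppose that $H_i(t)=\mu_i([0,t])$ satisfies $|H_i(t)|\lesssim M\min(1,e^Mt)$. Then*
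$$\Big|\iint\log(x+y)\,d\mu_1(x)\,d\mu_2(y)\Big|\lesssim M^3 .$$

*Proof.* Integrate by parts in both variables. The boundary terms at $0$ vanish, and those at $\ell_1,\ell_2$ are $O(M^2)$. The remaining term is at most
$$\iint\frac{|H_1(x)H_2(y)|}{(x+y)^2}\,dx\,dy\lesssim M^2\int_0^{14}\min(1,e^Mt)\frac{dt}t\lesssim M^3.\qquad∎$$

**Lemma A.2.** *If $L,m\ge1$ and $|z|=e^{-1/(Ln)}$, then $\mathbb E|B_{n-1}(z)|^{2m}\lesssim\exp(-c(m/L)^{1/3})$.*

*Proof.* Put $d_k=1-|B_k(z)|^2$ and $P_k=(1-|\alpha_k|^2)/|1-\alpha_kB_k(z)|^2$. The recursion for $B_k$ gives $d_{k+1}=1-|z|^2+|z|^2P_kd_k$. Therefore
$$d_{n-1}\ge\frac c{Ln}\sum_{k=0}^{n-1}\prod_{j=k}^{n-2}P_j . \tag{A.1}$$

We claim that $\|1/d_{n-1}\|_q\lesssim Lq^2$ for every integer $q\ge1$. If $q^2>\beta n/16$, the term $k=n-1$ in (A.1) suffices.

Otherwise keep the last $\lceil n/(2q^2)\rceil$ terms. They involve only indices $j$ with $t_j\ge\beta n/4\ge4q^2$. The average of $|1-\alpha_jB_j|^{2q}$ over the argument of $\alpha_j$ is
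$$\sum_i\binom qi^2|\alpha_jB_j|^{2i}\le e^{q^2|\alpha_j|^2}\le(1-|\alpha_j|^2)^{-q^2}.$$
It follows that
$$\mathbb E[P_j^{-q}\mid\mathcal F_j]\le\mathbb E(1-|\alpha_j|^2)^{-2q^2}=\frac{t_j}{t_j-2q^2}\le e^{16q^2/(\beta n)} .$$
Each retained product has at most $n/(2q^2)$ factors, so its moment of order $-q$ is at most $e^{8/\beta}$. By convexity the same holds for the average of these products. This proves the claim.

Markov's inequality now gives $\mathbb P(d_{n-1}<1/(CLq^2))\le e^{-q}$. Hence
$$\mathbb E|B_{n-1}(z)|^{2m}\le e^{-q}+e^{-m/(CLq^2)}.$$
Take $q=\lceil(m/L)^{1/3}\rceil$. ∎
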